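# The Power and Limits of Probabilistic Theorem Proving

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference saves work by recognizing subproblems that are equal up to renaming, and what it can recognize depends on how the model is written down. We ask what probabilistic theorem proving (PTP) can do when the model may be re-encoded with auxiliary predicates, constants and evidence. We study its search procedure: decomposition, splitting up to a group of symmetries, and caching up to renaming. For probabilistic inference we prove an unconditional lower bound. There is a fixed first-order knowledge base, with a closed-form model count, such that on $n$ objects every encoding that keeps its atoms and has nonnegative weights needs $2^{\Omega(n^2)}$ atoms or $2^{\Omega(n^2)}$ recursive calls. This holds for every splitting heuristic, with a free satisfiability oracle, and even if the encoding only has to be within total variation distance $1-2^{-n^2/2}$ of the model. For theorem proving we find the opposite. On a knowledge base of one formula, with a circuit and enough spare constants supplied as evidence, PTP with counting splits and optimal choices is polynomially equivalent to extended Frege. It reaches this strength without caching.

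## 1 INTRODUCTION

A central aim of statistical relational AI is an inference procedure that exploits both the symmetry and the logical structure of a first-order model. Gogate and Domingos [12] proposed one, probabilistic theorem proving (PTP). It is a backtracking model counter that solves only one of several subproblems when they agree up to a renaming of constants. Without weights it becomes a lifted form of DPLL. They called for positive and negative results on what can be lifted.

Much has been learned since. Two-variable theories are liftable, even with counting quantifiers [25, 27, 17], while some fixed theories are not, under complexity assumptions [13, 3]. Many of the positive results work by *re-encoding*: they add symbols until the existing rules apply [26, 27, 17]. PTP itself begins by adding an atom for each soft formula. A lower bound for one way of writing a model therefore says little about the reach of the method.

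The standard unconditional techniques do not handle renaming and re-encoding together. Bounds for propositional counters [2, 4] assume that subproblems are not renamed. Bounds for resolution with symmetry [24] use formulas whose symmetries have been suppressed, and a re-encoding can create new ones.

This paper allows both, and obtains different answers for the two halves of PTP.

**Probabilistic inference has a limit that re-encoding does not remove.** We give a fixed knowledge base on which PTP takes exponential time under every encoding that keeps the original atoms and has nonnegative weights (Theorem 2). The encoding may be approximate, and may depend arbitrarily on the domain size. Splits may use any group of symmetries, and the cache may use any renaming of literals. To our knowledge, this is the first superpolynomial lower bound in this generality.

**Theorem proving becomes as strong as extended Frege.** Under one simple encoding, a lifted split on two atoms acts as the extension rule. The shortest runs with counting splits then match the shortest extended Frege refutations up to a polynomial (Theorem 3). No superpolynomial lower bound is known for that system.

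We first prove the lower bound for a propositional distribution, then lift it to a first-order knowledge base. We then treat theorem proving, and finally approximate inference.

## 2 SEARCH AND PROOF SYSTEMS

A *weighted CNF* consists of a set of atoms, a set of clauses over them, and a weight for each literal. The weight of a model is the product of the weights of its literals, and the *count* is the total weight of the models. Weights are nonnegative except in Corollary 2. If the count is positive, normalizing gives the *distribution* of the CNF. We identify a first-order CNF over a finite Herbrand domain with its grounding.

A *renaming* of one weighted CNF to another is a bijection between their literals that respects negation and weights and carries the clauses of the first onto those of the second. A *symmetry* is a renaming of a CNF to itself. Renamings of constants are a special case.

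A *run* is a tree of recursive calls. Each call receives a weighted CNF $C$ and computes its count by one of four steps.

* **Base case.** If $C$ has an empty clause, return 0. If it has no clauses, return the product over its atoms of the sum of the two literal weights.
* **Decomposition.** Partition the atoms so that each clause lies in one part, and multiply the counts of the parts. The step may stop at an unsatisfiable part.
* **Splitting.** Choose a set $X$ of atoms and a group $\Gamma$ of symmetries of $C$ that preserves the set of literals over $X$. For each orbit of $\Gamma$ on assignments to $X$, condition on one representative and recurse. Multiply each result by the size of the orbit and the weight of the representative, and add.
* **Caching.** If $C$ is a renaming of the CNF of a completed call, return the value of that call.

A split is a *counting split* if $\Gamma$ acts on $X$ as the product of the full symmetric groups on the blocks of a partition of $X$. Its orbits are given by the number of true atoms in each block. A *ground split* is the counting split with $|X|=1$.

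These steps cover the rules proposed in [12]. Lifted decomposition is decomposition followed by cache hits, the binomial rule is a counting split, and unit propagation is a ground split with one failing branch. The abstract definition of a lifted split in [12] places no condition on how its classes are found or counted. Some condition is necessary, since otherwise one split on all atoms could hide the entire answer in the class sizes. Ours is that the classes are orbits.

A *Frege system* is a finite, sound and implicationally complete set of propositional rule schemes. *Extended Frege* also allows axioms $q\Leftrightarrow\psi$ that define new variables $q$. Up to polynomials, the choice of rules and connectives does not matter [8]; we use NAND. We need the fact that extended Frege polynomially simulates Frege with the *substitution rule*, which infers any substitution instance of a proved tautology [15].

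Logarithms are to base 2. We write $H$ for entropy, $I$ for mutual information, and TV for total variation distance. By Pinsker's inequality and concavity, if $U$ takes values in a set of size $m$, then

$$\mathbb E_Y\,\mathrm{TV}\big(\mathrm{law}(U\mid Y),\ \text{uniform}\big)\le\sqrt{\log m-H(U\mid Y)}. \tag{1}$$

## 3 PROBLEM DEFINITION

Let $K$ be a knowledge base (KB) of hard formulas, and let $P_n$ be the uniform distribution on its models over $n$ objects.

**Definition 1** *An* encoding *of $K$ over $n$ objects is a weighted CNF whose atoms include the ground atoms of $K$, and whose distribution has marginal $P_n$ on those atoms.*

An encoding may come from any first-order CNF with additional predicates, constants and evidence. It need not be computable from $n$. Asking only for the right count would be vacuous, since any count is achieved by one suitably weighted atom. We charge nothing for finding the encoding, the splits or the renamings:

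**PTP with re-encoding**
*Input:* KB $K$ and domain size $n$
*Output:* An encoding with $N$ atoms, and a run on it with $r$ calls
*Cost:* $N+r$

To treat approximate encodings as well, define the *overlap* of two distributions by

$$\mathrm{ov}(\mu,\nu)=\sum_x\min\{\mu(x),\nu(x)\}=1-\mathrm{TV}(\mu,\nu).$$

The following example shows what a lower bound must overcome. Let $b_1,\dots,b_T$ span a binary linear code. Introduce atoms $z_1,\dots,z_T$ and vectors of atoms $y^0,\dots,y^T$, with the constraints $y^{l-1}=y^l\oplus z_lb_l$ and $y^T=0$. Then $y^0$ is a uniform codeword. After $z_1,\dots,z_l$ have been set, the $2^l$ residual CNFs differ only by negating atoms in $y^0,\dots,y^{l-1}$. There is therefore a run of polynomial size. Yet linear codes are standard hard cases for the rectangle arguments of propositional knowledge compilation [4, 18].

## 4 PROPOSITIONAL CASE

We view a run as a sampler. Partway through sampling, each output bit is a pointer into a subproblem that has not yet been sampled. Complete the sample in $M$ fixed ways, and write the results as the rows of a matrix. Each column is determined by one pointer, so a short run allows few possible columns. We construct a distribution that forces many.

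### 4.1 FROM RUNS TO CIRCUITS

**Definition 2** *A* lifted circuit *is a rooted directed acyclic graph. Each node $v$ has a set of Boolean variables and a distribution $\mu_v$ on them, and is of one of three kinds.*

1. *A* constant node *has one variable, which is true.*
2. *A* sum node *has two outgoing wires, with probabilities adding to 1. Each wire assigns to every variable of $v$ a literal of the child. To sample, choose a wire, sample its child, and read off these literals.*
3. *A* product node *has two outgoing wires. Each variable of $v$ is assigned one wire and a literal of the corresponding child. To sample, draw independently along both wires and read off the literals.*

*The two wires may lead to the same child. The distribution of the circuit is that of its root. Its* width *is the largest number of variables at a node.*

Wires can permute, negate, copy and forget variables. In particular, taking a marginal costs one extra node.

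**Proposition 1** *If a weighted CNF with $N$ atoms and positive count has a run with $r$ calls, then its distribution has a lifted circuit of width $N$ with $O(rN^2)$ nodes. This remains true if unsatisfiable calls are closed for free, and if any call may replace its CNF by an equivalent one on the same atoms.*

*Proof.* We build a node for the distribution of each call with positive count, and discard all other calls. A base case is a product of at most $N$ biased coins, each of which is a sum node over a constant node. A decomposition is a sequence of products. A cache hit is a sum node that applies the renaming.

For a split, join each child to the fixed assignment of its representative, and mix the results in proportion to their terms in the count. Then apply a uniformly random element of $\Gamma$. This sends the representative to a uniform member of its orbit and carries its models along with their weights, so it gives the right distribution.

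To implement the last operation, let $\Gamma_j$ be the subgroup fixing the literals of the first $j$ atoms. Its index in $\Gamma_{j-1}$ is at most $2N$. A uniform element of $\Gamma$ is a product of $N$ independent uniform coset representatives, one for each $j$. This takes $O(N^2)$ sum nodes.

Only the distributions of the calls were used, which proves the last assertion. □

### 4.2 THE HARD DISTRIBUTION

Let $M$ be a sufficiently large power of two, and put

$$R=2M^2,\qquad m=M^{10},\qquad B=M^{36},\qquad k=Bm\log m .$$

We read a string $u\in\{0,1\}^k$ as a list of $B$ *tables* $u_1,\dots,u_B$, each a function from $\{0,\dots,m-1\}$ to itself.

We also need a family $\mathcal G$ of *checksums* $g:\{0,1\}^k\to\{1,\dots,R\}$. Let $\mathbb F$ be the smallest field of characteristic two with at least $kR$ elements. Let $f_u$ be the polynomial whose coefficients are the bits of $u$. For $\xi,\kappa\in\mathbb F$, let $g_{\xi,\kappa}(u)$ be one plus the integer given by the first $\log R$ coordinates of $\kappa f_u(\xi)$ in a fixed basis.

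If $u\ne u'$, then $f_u(\xi)=f_{u'}(\xi)$ with probability at most $1/R$. Otherwise $\kappa(f_u(\xi)-f_{u'}(\xi))$ is uniform. Hence

$$\Pr_{g\in\mathcal G}[g(u)=g(u')]\le 2/R. \tag{2}$$

---
**Algorithm 1** WALKS(string $u$)

**for all** $g\in\mathcal G$ and distinct $i,j\in\{1,\dots,B\}$ **do**
  $w\leftarrow0$
  **for** $\ell=1,\dots,g(u)$ **do**
    **if** $\ell$ is odd **then** $w\leftarrow u_i(w)$ **else** $w\leftarrow u_j(w)$
  $e_{g,i,j}(u)\leftarrow w$
**return** all endpoints $e_{g,i,j}(u)$, each written with $\log m$ bits

---

Algorithm 1 walks back and forth between two tables, for a number of steps set by a checksum of the whole string. It takes time polynomial in $M$. Let $\nu_M$ be the distribution of $(u,\mathrm{WALKS}(u))$ for uniform $u$.

### 4.3 SOME COLUMN TAKES MANY VALUES

In the next statement the strings may depend on each other in any way.

**Proposition 2** *Let $u^1,\dots,u^M$ be jointly distributed strings in $\{0,1\}^k$ that are always pairwise distinct. Suppose that $\Pr[u^a=u]\le2^{M^2-k}$ for all $a$ and $u$. Then for some $g,i,j$ the vector*

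$$\big(e_{g,i,j}(u^1),\dots,e_{g,i,j}(u^M)\big)$$

*takes at least $m^M/5$ values.*

*Proof.* **Step 1: fix distinct walk lengths.** By (2), a random $g$ is injective on the $M$ strings with probability at least $1/2$. So there are a checksum $g$ and distinct numbers $\alpha_1,\dots,\alpha_M$ such that the event "$g(u^a)=\alpha_a$ for all $a$" has probability at least $1/(2R^M)\ge2^{-M^2}$.

Condition on this event, which can only remove values of the vector. Renumber the strings so that $\alpha_1<\dots<\alpha_M$. We now have $H(u^a)\ge k-2M^2$ for every $a$.

**Step 2: find two nearly independent tables.** Let $Z_i=(u^1_i,\dots,u^M_i)$, and put $L=M^{12}$. Then $H(Z_i)\le Mm\log m\le L$. For distinct indices $i_1,\dots,i_L,j$, the chain rule gives

$$\sum_{l=1}^{L} I(Z_{i_l};Z_j\mid Z_{i_1},\dots,Z_{i_{l-1}})\le H(Z_j)\le L .$$

Choose the indices at random. Some term then has expectation at most 1. Fixing its conditioning indices gives a set $S$ with $|S|<L$ such that, for $Y=(Z_i)_{i\in S}$, the average of $I(Z_i;Z_j\mid Y)$ over distinct $i,j\notin S$ is at most 1.

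Define the nonnegative deficiencies

$$D_i=\sum_{a=1}^M\big(m\log m-H(u^a_i\mid Y)\big).$$

Since $H(Y)\le L^2$, subadditivity of entropy gives $\sum_iD_i\le M(2M^2+L^2)\le2M^{25}$. The average of $D_i$ over $i\notin S$ is thus at most $4M^{-11}$. It follows that $I(Z_i;Z_j\mid Y)+mD_i+mD_j$ has average at most 2. Fix distinct $i,j$ with

$$I(Z_i;Z_j\mid Y)\le2,\qquad D_i,D_j\le2/m .$$

Let $w^a_\ell$ be the position after $\ell$ steps of the walk through $u^a_i$ and $u^a_j$. Put $o=(w^1_{\alpha_1},\dots,w^M_{\alpha_M})$. This is the vector in the statement, and it is a function of $(Z_i,Z_j)$ because the $\alpha_a$ are constants. Let $\mathcal V$ be its set of values.

Let $P$ be the law of $(Y,Z_i,Z_j)$. Let $P'$ have the same marginals on $(Y,Z_i)$ and $(Y,Z_j)$, but make $Z_i$ and $Z_j$ independent given $Y$. The relative entropy of $P$ with respect to $P'$ is $I(Z_i;Z_j\mid Y)\le2$. As $P(o\in\mathcal V)=1$, data processing gives

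$$P'(o\in\mathcal V)\ge1/4. \tag{3}$$

**Step 3: under $P'$, the vector $o$ is nearly uniform.** We work under $P'$ from now on; this does not change $D_i$ or $D_j$. Let $\Pi_\ell$ consist of $Y$ and the first $\ell$ positions of all $M$ walks.

The positions added at an odd step are a function of the earlier ones and $Z_i$. Those added at an even step are a function of the earlier ones and $Z_j$. By induction, $Z_i$ and $Z_j$ are independent given any $\Pi_\ell$.

Fix $a$, and put

$$\delta_\ell=\mathbb E\,\mathrm{TV}\big(\mathrm{law}(w^a_\ell\mid\Pi_{\ell-1}),\ \text{uniform}\big),\qquad \zeta=\sqrt{\frac{2+RM\log m}{m}} .$$

We claim that $\delta_\ell\le\ell\zeta$ for $1\le\ell\le R$. For $\ell=1$, we have $\log m-H(u^a_i(0)\mid Y)\le D_i\le2/m$, and (1) applies.

Now let $\ell\ge2$ be odd; the even case exchanges $i$ and $j$. For a table position $y$, define

$$\varepsilon(\pi,y)=\mathrm{TV}\big(\mathrm{law}(u^a_i(y)\mid\Pi_{\ell-2}=\pi),\ \text{uniform}\big)\in[0,1].$$

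Step $\ell-1$ reads only $Z_j$, so $Z_i$ has the same law given $\Pi_{\ell-1}$ as given $\Pi_{\ell-2}$. Therefore

$$\delta_\ell=\mathbb E\,\varepsilon(\Pi_{\ell-2},w^a_{\ell-1})\le\delta_{\ell-1}+\frac1m\sum_y\mathbb E\,\varepsilon(\Pi_{\ell-2},y).$$

By (1), concavity and subadditivity of entropy, the last term is at most

$$\sqrt{\frac{m\log m-H(u^a_i\mid\Pi_{\ell-2})}{m}}\le\zeta,$$

because $\Pi_{\ell-2}$ adds at most $RM\log m$ bits to $Y$. This proves the claim.

Since the walk lengths increase, the first $a-1$ entries of $o$ are functions of $\Pi_{\alpha_a-1}$. Given these entries, the $a$th is therefore within average distance $R\zeta$ of uniform. Summing over $a$, the distance of $o$ from uniform is at most $MR\zeta=O(\sqrt{\log M/M})$. With (3), this gives $|\mathcal V|/m^M\ge1/4-o(1)\ge1/5$. □

### 4.4 SMALL CIRCUITS ALLOW FEW VALUES

**Theorem 1** *For all sufficiently large powers of two $M$, if a lifted circuit with $s$ nodes and width $N$ has distribution $\mu$ on the variables of $\nu_M$, then*

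$$\mathrm{ov}(\mu,\nu_M)<4sN\,2^{-M/2}.$$

*Proof.* Put $T=sN$, $\eta=2^{-M/2}$ and $\gamma=\mathrm{ov}(\mu,\nu_M)$. Suppose that $\gamma\ge4T\eta$.

**Step 1: sample with pointers.** Let $t$ be an array of independent samples $t_{c,v}\sim\mu_v$, one for each *copy index* $c\in\{1,\dots,N\}$ and each node $v$. A *pointer* consists of a copy index, a node, and a literal of that node. It reads one bit from $t$. Since $\gamma\le1$, the number of pointers is at most

$$2sN^2\le2T^2\le2^M/8. \tag{4}$$

A *state* $\sigma$ gives each root variable a pointer, in such a way that pointers with the same copy index have the same node. Let $t[\sigma]$ be the assignment read by these pointers, and let $\mu_\sigma$ be its law. In the initial state $\sigma_0$, each variable points to itself in the first copy of the root. Thus $\mu_{\sigma_0}=\mu$.

To advance a state, take the least copy index in use whose node is not constant.

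* At a sum node, choose a wire with its probability and move all pointers with this index along it.
* At a product node, move each of these pointers along its assigned wire. If both wires are used, give the pointers on the second wire an unused copy index. One exists because there are at most $N$ pointers.

In both cases $\mu_\sigma$ is the average of $\mu_{\sigma'}$ over the next state $\sigma'$. Each pointer moves fewer than $s$ times. After $T$ steps, padded with idle steps if necessary, all pointers are at constant nodes, and $\mu_{\sigma_T}$ is concentrated on one assignment $x$. Consequently, for each fixed $\tau$, the pair $(\sigma_\tau,x)$ has the law of $(\sigma_\tau,t[\sigma_\tau])$ with $t$ independent of $\sigma_\tau$.

**Step 2: stop when the sample is almost determined.** Let $\mathcal X$ be the set of $x$ in the support of $\nu_M$ with $\mu(x)\le(2/\gamma)2^{-k}$. The rest of the support has $\nu_M$-mass at most $\gamma/2$, so $\mu(\mathcal X)\ge\gamma/2$. Also

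$$\mu(x)\le\eta^{-1}2^{-k}\quad\text{for }x\in\mathcal X. \tag{5}$$

The probability of ever choosing a wire of probability below $\eta$ is at most $T\eta\le\gamma/4$. So, with probability at least $\gamma/4$, no such wire is chosen and $x\in\mathcal X$.

In that event, the quantity $\mu_{\sigma_\tau}(x)$ starts below $\eta^4$, ends at 1, and grows by a factor of at most $1/\eta$ in each step. At some time $\tau\ge1$ it therefore lies in $[\eta^4,\eta^3)$. Call a pair $(\sigma,t)$ *good* if

$$t[\sigma]\in\mathcal X\qquad\text{and}\qquad\eta^4\le\mu_\sigma(t[\sigma])<\eta^3 .$$

By Step 1 and averaging over $\tau$, there is a fixed time at which $(\sigma_\tau,t)$ is good with probability at least $\gamma/(4T)\ge\eta$. Write $\sigma$ for the random state at that time.

**Step 3: fix $M$ completions.** Let $\beta(\sigma)=\Pr_t[(\sigma,t)\text{ is good}]$, and draw independent arrays $t^1,\dots,t^M$. Let $\mathcal E$ be the event that every $(\sigma,t^a)$ is good and the assignments $t^a[\sigma]$ are distinct.

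Given $\sigma$, each assignment from a good pair has probability below $\eta^3$. Drawing the arrays one at a time and applying Jensen's inequality gives

$$\Pr[\mathcal E]\ge\mathbb E\,\max\{0,\beta(\sigma)-M\eta^3\}^M\ge(\eta/2)^M .$$

Fix $t^1,\dots,t^M$ so that this bound holds over $\sigma$ alone. For $x\in\mathcal X$, Markov's inequality and (5) give

$$\Pr[\mathcal E\text{ and }t^a[\sigma]=x]\le\Pr[\mu_\sigma(x)\ge\eta^4]\le\eta^{-4}\mu(x)\le\eta^{-5}2^{-k}.$$

Now condition on $\mathcal E$. Each $t^a[\sigma]$ has the form $(u^a,\mathrm{WALKS}(u^a))$, the $u^a$ are distinct, and

$$\Pr[u^a=u]\le(2/\eta)^M\eta^{-5}2^{-k}\le2^{M^2-k}.$$

By Proposition 2, some vector $(e_{g,i,j}(u^a))_{a\le M}$ takes at least $m^M/5$ values.

But the arrays are fixed, so this vector is determined by the pointers that $\sigma$ gives to the $\log m$ bits of $e_{g,i,j}$. By (4), it takes at most $(2^M/8)^{\log m}=m^{M-3}$ values. This is a contradiction. □

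## 5 FIRST-ORDER CASE

### 5.1 PROBABILISTIC INFERENCE

We now express Algorithm 1 as a function-free first-order KB $K$, with equality and without constants or evidence. For domain size $n$, let $M$ be the least power of two that is at least $4n^2$.

The predicates of $K$ are a binary predicate $<$, a predicate Coin, a predicate Out, and predicates for the tableau of a Turing machine. The arity $d$ of Coin is fixed so that $n^d\ge k$ for large $n$. The machine is deterministic and runs in polynomial time. Given a string of length $n^d$, it computes $M$ and applies Algorithm 1 to the first $k$ bits, or halts if there are too few. The KB states that:

1. $<$ is a linear order;
2. the tableau predicates describe the run of the machine on the truth table of Coin, listed in lexicographic order;
3. Out lists the output of the machine in lexicographic order, padded with false.

We use here the standard tableau construction [10]. Over an ordered domain with at least two elements, a first-order sentence can describe a deterministic polynomial-time computation, indexing time and tape cells by tuples, so that the order and the input determine the tableau predicates uniquely.

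Thus $K$ has exactly $n!\,2^{n^d}$ models. One samples $P_n$ by drawing an order and the coins and running the machine. Naming the ground subformulas gives an encoding with polynomially many atoms.

**Theorem 2** *There is a constant $c$ such that the following holds for all sufficiently large $n$. Let $C$ be a CNF with nonnegative weights, positive count and $N$ atoms, among them the ground atoms of $K$. Let $\mu$ be its marginal on those atoms. If $C$ has a run with $r$ calls, then*

$$\mathrm{ov}(\mu,P_n)\le c\,rN^3\,2^{-n^2}.$$

*In particular, PTP with re-encoding has cost $2^{\Omega(n^2)}$ on $K$. Both statements remain true if unsatisfiable calls and equivalence-preserving simplifications are free.*

*Proof.* Let $\gamma=\mathrm{ov}(\mu,P_n)$. The models with some particular order contribute at least $\gamma/n!$ to the sum defining $\gamma$. Fix this order. Let $f$ be the projection onto the first $k$ Coin atoms and the Out atoms that hold the output, all listed according to it.

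The restriction of $P_n$ to the models with this order is mapped by $f$ to $\nu_M/n!$. Hence the image $\mu'$ of $\mu$ under $f$ satisfies $\mathrm{ov}(\mu',\nu_M)\ge\gamma/n!$.

By Proposition 1, $\mu'$ has a lifted circuit of width $N$ with $O(rN^2)$ nodes. Theorem 1 gives $\gamma/n!=O(rN^3\,2^{-2n^2})$, and $n!\le2^{n^2}$. □

### 5.2 THEOREM PROVING

Theorem 2 gives away all logical reasoning for free. We now determine how much of it PTP can do by itself. Consider the KB with the single formula

$$\forall x\,\forall y\,\forall z\quad \mathrm G(x,y,z)\Leftrightarrow\big(\mathrm V(z)\Leftrightarrow\neg(\mathrm V(x)\wedge\mathrm V(y))\big). \tag{6}$$

Here G is just the auxiliary atom that the conversion in [12] introduces for the soft formula on the right. We write (6) in clausal form without further atoms, and give every literal weight 1.

Let $F$ be a NAND circuit. The domain has one constant for each wire of $F$, and $p$ *spare pairs* of constants $\{c,\bar c\}$. The evidence consists of:

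* $\mathrm G(a,b,e)$ for each gate with input wires $a,b$ and output wire $e$;
* $\mathrm V(o)$ for the output wire $o$ of $F$;
* $\mathrm G(c,c,\bar c)$ and $\mathrm G(\bar c,\bar c,c)$ for each spare pair, which force $\mathrm V(c)\ne\mathrm V(\bar c)$.

Let $C(F,p)$ be the ground CNF conditioned on this evidence. Each input accepted by $F$ extends to exactly $2^p$ models, and there are no others.

For unsatisfiable $F$, let $\mathrm{EF}(F)$ be the least size of an extended Frege refutation of the gate equations together with the assertion of the output.

**Theorem 3** *Let $F$ be an unsatisfiable NAND circuit.*

*(a) If $p\ge\mathrm{EF}(F)$, then $C(F,p)$ has a run with $O(\mathrm{EF}(F))$ calls. It uses no caching or decomposition. Each of its splits is a ground split, or a counting split on two atoms justified by exchanging two constants.*

*(b) If $C(F,p)$ has a run with $r$ calls in which every split is a counting split, then $\mathrm{EF}(F)\le(r+p+|F|)^{O(1)}$. This run may use caching and decomposition.*

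*Proof.* (a) Take a smallest refutation. We may assume that each of its variables is a wire or an extension variable, and that its last line is an instance of a fixed contradictory scheme. The run follows one main branch, with side branches of constant size.

We first give each distinct subformula $\varphi$ of the refutation a constant $[\varphi]$, working from the bottom up. A wire gets its own constant, and an extension variable gets the constant of its definition.

For $\varphi=\mathrm{NAND}(\varphi_1,\varphi_2)$, let $a=[\varphi_1]$ and $b=[\varphi_2]$, and take an unused spare pair $\{c,\bar c\}$. Exchanging $c$ and $\bar c$ preserves the grounding of (6), the evidence, and the assignments made so far on the main branch. It is therefore a symmetry of the current CNF, and we may make a counting split on

$$\{\mathrm G(a,b,c),\ \mathrm G(a,b,\bar c)\}.$$

If both atoms are true, or both are false, then (6) forces $\mathrm V(c)=\mathrm V(\bar c)$. These two branches close after ground splits on the V atoms of $a,b,c,\bar c$. The remaining two assignments form one orbit. Continue with the representative in which $\mathrm G(a,b,c)$ is true, and set $[\varphi]=c$. The CNF now contains the constraint

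$$\mathrm V([\varphi])\Leftrightarrow\mathrm{NAND}\big(\mathrm V([\varphi_1]),\mathrm V([\varphi_2])\big). \tag{7}$$

This phase uses at most $\mathrm{EF}(F)$ spare pairs.

Next take the lines $\varphi$ of the refutation in order. Unless $\mathrm V([\varphi])$ is already true, split on it and continue along the true branch. The false branch contradicts a bounded number of constraints of bounded arity:

* If $\varphi$ is inferred by a rule, the atoms of its premises are already true. The constraints (7) for the connectives displayed in the rule scheme force $\mathrm V([\varphi])$, by soundness of the scheme.
* If $\varphi$ is an extension axiom $q\Leftrightarrow\psi$, the constraints (7) for the displayed connectives force $\mathrm V([\varphi])$, because $[q]=[\psi]$.
* If $\varphi$ is a gate equation or the output, then (7) and the corresponding evidence force $\mathrm V([\varphi])$.

Each false branch therefore closes in $O(1)$ calls. At the last line the true branch closes in the same way.

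(b) Let $N$ be the number of atoms. We first remove the counting splits by assigning the atoms of each split set $X$ one at a time. Two assignments to the same initial segment of $X$, with the same count in each block, are related by an element of $\Gamma$ that fixes the rest of $X$. Their residual CNFs are thus renamings of one another. At each depth, the number of count vectors is at most the number of children of the original split. With caching, we obtain a run with $O(rN)$ calls and only ground splits.

For each unsatisfiable call, in order of completion, we prove the tautology $\neg D$, where $D$ is its CNF. An empty clause gives this immediately. At a decomposition, it follows from the negation of one part. At a split on $A$, it follows from $\neg(D|A)$ and $\neg(D|\neg A)$. Each of these inferences has a Frege derivation of polynomial size. At a cache hit, apply the substitution rule to the earlier tautology, then reorder and remove double negations. By [15], $C(F,p)$ has an extended Frege refutation of polynomial size.

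In this refutation, replace each G atom by its definition in (6). Replace the V atom of each wire by the variable of that wire, and the V atoms of each spare pair by true and false. Every initial clause becomes a formula of bounded size that follows from a bounded number of the premises for $F$. This gives the required refutation. □

### 5.3 DISCUSSION

The strength in Theorem 3 depends on lifting. Let $F$ evaluate the pigeonhole CNF clause by clause. Then $\mathrm{EF}(F)$ is polynomial [8]. Each wire of $F$ computes a formula of bounded depth. So the substitution in the last proof turns a resolution refutation of $C(F,p)$ into a bounded-depth Frege refutation of the pigeonhole CNF, which must be exponentially large [20]. Ground DPLL and resolution-based clause learning therefore fail on the same input. Ground DPLL in fact fails on the direct grounding of every first-order principle that has infinite models but no finite ones [23].

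Reasoning by symmetry was introduced into resolution by Krishnamurthy [16]; see [24, 11] for lower bounds. Renaming is known to raise Frege systems to the level of extended Frege [5]. The Hajós calculus, which works with graphs up to isomorphism, is also equivalent to extended Frege [21], and rules designed for symmetry breaking may be stronger still [14]. Theorem 3 reaches extended Frege with a tree search that only merges two sibling branches. The input is padded, but the padding depends on nothing about the proof except its length.

Lifted circuits are close to the symmetry-driven decision diagrams of Bart et al. [1], with probabilities added and with copying and forgetting allowed. Proposition 2 combines three known ideas. Step 1 is the advice technique from non-malleable extraction [7]. Step 2 is correlation rounding [22]. Step 3 is the round-by-round analysis of pointer chasing [19], used as a look-ahead extractor [9]. Their combination lets us handle rows that depend on each other arbitrarily, which is the situation that unrestricted renaming creates.

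## 6 APPROXIMATE INFERENCE

A common form of approximate lifting replaces a model by a more symmetric one and solves that exactly (e.g., [26]). Theorem 2 limits how close the replacement can be.

**Corollary 1** *Suppose that a CNF with nonnegative weights has a marginal within total variation distance $1-2^{-n^2/2}$ of $P_n$. If it has $N$ atoms and a run with $r$ calls, then $N+r=2^{\Omega(n^2)}$.*

*Proof.* Theorem 2 gives $rN^3\ge2^{n^2/2}/c$. □

This concerns the joint distribution. It does not restrict methods that estimate individual marginals, or the Monte Carlo version of PTP, which follows one branch at a time.

The same bound applies in part to negative weights, which are used in Skolemization [27]. They can help on $K$ only through exponential cancellation.

**Corollary 2** *Let $C$ have real weights, $N$ atoms including those of $K$, and count $Z\ne0$. Suppose that the models of $C$ extending each world $\omega$ have total weight $Z\,P_n(\omega)$. Let $Z_{\mathrm{abs}}$ be the count with all weights replaced by their absolute values. Then, for large $n$, every run on $C$ with $r$ calls satisfies*

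$$rN^3\,Z_{\mathrm{abs}}/|Z|\ge2^{n^2}/c.$$

*Proof.* The run remains valid for the absolute weights, since a renaming that preserves weights preserves their absolute values. The resulting marginal satisfies $\mu(\omega)\ge|Z|P_n(\omega)/Z_{\mathrm{abs}}$. Its overlap with $P_n$ is thus at least $|Z|/Z_{\mathrm{abs}}$, and Theorem 2 applies. □

Theorem 1 also yields a sampling lower bound. The small-space samplers of [6] produce all output bits with one bounded memory. We can give each bit a memory of its own.

**Corollary 3** *Suppose that each bit of a sample is computed by its own branching program of width $w$, and that all the programs read the same $T$ independent coins once, in the same order. If the sample has overlap at least $2^{-M/4}$ with $\nu_M$, then $Tw=2^{\Omega(M)}$.*

*Proof.* For each time, make a node with one variable for each program and state. The variable holds the eventual output of that program when started from that state. Reading a coin is a sum node whose wires are the two transition maps. This gives a lifted circuit with $O(T)$ nodes and width $wM^{O(1)}$, and Theorem 1 applies. □

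## 7 CONCLUSION

Once re-encoding is allowed, the two halves of PTP behave very differently. As a theorem prover with counting splits, it matches extended Frege on a KB of one formula. A superpolynomial lower bound for that KB, with spare constants allowed, would therefore settle a major open problem in proof complexity. As a model counter with nonnegative weights, it has an unconditional exponential lower bound on a fixed KB. No choice of auxiliary predicates, constants or symmetries avoids this bound as long as the original atoms are kept.

The hard KB was built for the proof. Its arities are large, and a rule that discards functionally determined atoms would count its models at once. Open questions include bounds of the same kind for familiar models such as transitivity, for negative weights with unrestricted cancellation, and for algorithms that may discard defined atoms.

## References

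[1] A. Bart, F. Koriche, J.-M. Lagniez, and P. Marquis. Symmetry-driven decision diagrams for knowledge compilation. *ECAI*, 2014.

[2] P. Beame, J. Li, S. Roy, and D. Suciu. Lower bounds for exact model counting and applications in probabilistic databases. *UAI*, 2013.

[3] P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.

[4] S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. Knowledge compilation meets communication complexity. *IJCAI*, 2016.

[5] S. Buss. Some remarks on lengths of propositional proofs. *Archive for Mathematical Logic*, 1995.

[6] E. Chattopadhyay, J. Goodman, and D. Zuckerman. The space complexity of sampling. *ITCS*, 2022.

[7] E. Chattopadhyay, V. Goyal, and X. Li. Non-malleable extractors and codes, with their many tampered extensions. *STOC*, 2016.

[8] S. Cook and R. Reckhow. The relative efficiency of propositional proof systems. *Journal of Symbolic Logic*, 1979.

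[9] Y. Dodis and D. Wichs. Non-malleable extractors and symmetric key cryptography from weak secrets. *STOC*, 2009.

[10] R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, 1974.

[11] N. Gaevoy. The power of small symmetries. arXiv:2606.25895, 2026.

[12] V. Gogate and P. Domingos. Probabilistic theorem proving. *UAI*, 2011. arXiv:1202.3724.

[13] M. Jaeger. Lower complexity bounds for lifted inference. *Theory and Practice of Logic Programming*, 2015.

[14] L. A. Kołodziejczyk and N. Thapen. The strength of the dominance rule. arXiv:2406.13657, 2024.

[15] J. Krajíček and P. Pudlák. Propositional proof systems, the consistency of first order theories and the complexity of computations. *Journal of Symbolic Logic*, 1989.

[16] B. Krishnamurthy. Short proofs for tricky formulas. *Acta Informatica*, 1985.

[17] O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *JAIR*, 2021.

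[18] S. Mengel. Parameterized compilation lower bounds for restricted CNF-formulas. *SAT*, 2016.

[19] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

[20] T. Pitassi, P. Beame, and R. Impagliazzo. Exponential lower bounds for the pigeonhole principle. *Computational Complexity*, 1993.

[21] T. Pitassi and A. Urquhart. The complexity of the Hajós calculus. *SIAM Journal on Discrete Mathematics*, 1995.

[22] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[23] S. Riis. A complexity gap for tree resolution. *Computational Complexity*, 2001.

[24] A. Urquhart. The symmetry rule in propositional logic. *Discrete Applied Mathematics*, 1999.

[25] G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. *NIPS*, 2011.

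[26] G. Van den Broeck and A. Darwiche. On the complexity and approximation of binary evidence in lifted inference. *NIPS*, 2013.

[27] G. Van den Broeck, W. Meert, and A. Darwiche. Skolemization for weighted first-order model counting. *KR*, 2014.
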